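# The Price of Oblivious Defense: Characterizing Backdoor Removal with Few Trusted Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backdoor mitigator turns an accurate but untrusted model into one whose distribution does not depend on the model it was given. Goldwasser, Shafer, Vafa and Vaikuntanathan (2024) introduced this notion, built mitigators for three families of populations, and left open which populations admit one. We give necessary and sufficient conditions in two settings. They apply to every hypothesis class, and they measure cost in trusted labels.

First, when the labels are close to the class and accuracy must be preserved, mitigation is equivalent to list decoding. The number of labels needed is the logarithm of the list size at twice the error radius. Second, when nothing is assumed about the labels, we determine the optimal excess square loss exactly. It is the value of the best martingale that reveals a hypothesis in steps that a small sample cannot detect. In both settings, the lower bounds hold for local, white-box mitigators with weak security, and they are matched by global, black-box mitigators with negligible total variation error.

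## 1 Introduction

### 1.1 Research Question

A vendor who trains a model can hide backdoors in it that no inspection will find (Goldwasser et al., 2022; Bogdanov et al., 2026). Goldwasser, Shafer, Vafa and Vaikuntanathan (2024), henceforth GSVV, showed that such backdoors can sometimes be removed anyway. Their mitigators combine the vendor's model with trusted labeled examples, and produce an output that is essentially the same for every accurate model the vendor might submit.

**Example 1 (Scarce labels).** A hospital buys a model that predicts drug response. Each trusted label requires following a patient for a year. A few hundred labels confirm that the model is accurate on average, but retraining would take millions. The hospital wants to know whether a few hundred labels can also remove the vendor's control over individual predictions, and how much accuracy this will cost.

GSVV treat labels that are close to a Fourier-heavy, linear or polynomial function, with a separate construction for each. They note that no necessary and sufficient condition on the population is known. They also ask whether broader families can be handled, and whether white-box access helps.

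> **Question 1.** For which hypothesis classes can backdoors be removed with few trusted labels, and at what price in accuracy?

### 1.2 Our Contributions

**Lossless Mitigation Is List Decoding.** In GSVV's global theorem, the class $H$ and the vendor's model both have loss at most $\varepsilon_0$, and the output has loss arbitrarily close to $\varepsilon_0$. Theorems 1 and 2 determine the label complexity of this task for every $H$, under the square loss and the 0-1 loss. For classes closed under scaling down, such as neural networks with a linear output layer, it is as large as that of retraining (Corollary 1).

**The Exact Price Without Assumptions on the Labels.** A defender may not know that the labels are close to $H$, and may accept some loss of accuracy. Theorems 3 and 4 treat mitigators that are secure for all labels and compete with the best member of $H$. Their optimal regret equals a martingale complexity of $H$, with leading constant one (Corollary 2). For convex classes it is exactly $2\Lambda\sqrt{\varepsilon_0}$, where $\Lambda$ does not depend on $\varepsilon_0$ (Corollary 3).

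**Weak Security Implies Strong Security.** The lower bounds assume only that each single prediction has a small constant dependence on the vendor's model. The upper bounds make the entire output independent of that model, up to error $2^{-s}$. Thus locality, white-box access and relaxed security give no advantage in these settings, beyond a quadratic saving in labels in the second.

**Scope.** Our results bound labels and not running time. The constants are independent of the class and the dimension, but in Theorem 3 they are exponential in $1/\varepsilon_0$. The exact price refers to regret bounds that hold at every scale of the labels. We do not characterize lossy mitigation under a promise that the labels are close to $H$.

### 1.3 Related Works

**Backdoor defense.** GSVV is the closest work. Our selection procedure abstracts their Fourier mitigator, in which the untrusted model supplies a list and trusted samples do the rest. Their negative results concern distribution-free learning and unstructured functions. Christiano et al. (2024) characterize a different task, detecting a random trigger under a worst-case distribution, by VC dimension. Manoj and Blum (2021) relate data-poisoning backdoors to a notion of excess capacity.

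**Lists and local entropy.** Charikar et al. (2017) combine list decoding with a few trusted samples to obtain accuracy. Local entropy is a classical measure of statistical complexity (Le Cam, 1973; Bshouty et al., 2009). Restricting a selection to near-maximizers also appears in private optimization (Chaudhuri et al., 2014).

**Martingale methods.** Our complexity resembles the offset sequential complexity of Rakhlin and Sridharan (2014). Converting a martingale bound into a potential function is Burkholder's method (see Foster et al., 2018). The parameter $\Lambda$ is a finite-sample analogue of the summable Szlenk index, which Godefroy et al. (2001) connect to asymptotically flat norms. Lemma 2 is a form of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012).

## 2 Technical Overview

Write $\varepsilon_0=r^2$ for the square loss that the vendor's model is allowed to have.

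### 2.1 Lossless Mitigation

**Theorem (Informal version of Theorem 1).** Lossless mitigation takes $\Theta(\log N)$ trusted labels, where $N$ is the largest number of well-separated hypotheses in a ball of radius about $2r$.

*Proof idea.* Every good hypothesis lies within $2r$ of the vendor's model, so a list of size $N$ contains all of them.

Conversely, a long list supports a distribution over hypotheses that a small sample cannot predict. We label the population by such a hypothesis plus a fixed random function. The vendor submits the random function and withholds the hypothesis. Security prevents the mitigator from using the first, and the small sample prevents it from learning the second. It therefore pays for both. ∎

### 2.2 Mitigation Without Assumptions on the Labels

Call a random function *diffuse* if its values at $k$ random points look independent. Consider a martingale of functions that ends in $H$ and has diffuse steps, of sizes $\sigma_0,\sigma_1,\dots$.

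**Theorem (Informal version of Theorems 3 and 4).** With $\mathrm{poly}(k)$ trusted labels, the optimal regret of a mitigator that is secure for all labels is
$$\sup\ \mathbb E\sum_t\left(2r\sigma_t-\sigma_t^2\right),$$
where the supremum is over all such martingales.

*Proof idea.* For the lower bound, we move the labels a distance $r$ in the direction of each step. The vendor can hide any single move, so the mitigator's loss never changes. Meanwhile, the loss of the best hypothesis falls by the displayed amount.

For the upper bound, we minimize the loss minus a bonus. The bonus of a function is the value of the best martingale that starts there. If many separated functions were nearly optimal, some distribution over them would be diffuse, and its mean would earn a larger bonus and beat them. So the nearly optimal functions form a small set, up to rounding.

The main difficulty is that rounding creates new near-ties, and any tie that the vendor can influence destroys negligible security. We round at a sequence of scales. Too many ties at one scale yield a witness of smaller norm at the next, which can happen only boundedly often. ∎

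### 2.3 Example

**Example 2 (Fourier-heavy functions).** Let $H$ consist of the functions $\{\pm1\}^n\to[-1,1]$ whose nonzero Fourier coefficients have magnitude at least $\tau\le1$. GSVV mitigate for $\varepsilon_0\le\tau^2/36$ and observe that their technique fails at $\tau^2$.

Take a ball of radius $R<\tau$ that meets $H$, with center $f$. Every member of $H$ in it is supported on the at most $4/(\tau-R)^2$ characters with $|\hat f(S)|\ge\tau-R$. On the other hand, a ball of radius $\tau$ contains all $2^n$ functions $\tau\chi_S$. By Theorem 1, the threshold is $\varepsilon_0=\tau^2/4$. Below it, the number of labels is independent of $n$. Above it, $\Omega(n)$ labels are needed.

## 3 Preliminaries

Let $X$ be a finite set, and let $\mu$ be a distribution on $X$ with full support, known to the defender. Put $\mu_{\max}=\max_x\mu(x)$. Norms and inner products are those of $L^2(\mu)$. The class $H\subseteq[-1,1]^X$ is nonempty and otherwise arbitrary. A set is *$\delta$-separated* if its pairwise distances exceed $\delta$.

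A *population* is a distribution $D$ on $X\times\mathbb R$ with marginal $\mu$. Put $y_D(x)=\mathbb E[y\mid x]$, $L_D(g)=\mathbb E(g(x)-y)^2$ and $L_D(H)=\inf_{h\in H}L_D(h)$. Then
$$L_D(g)=\mathbb E y^2-2\langle y_D,g\rangle+\|g\|^2\ \ge\ \|g-y_D\|^2. \tag{1}$$

For $B\ge1$, let $\mathbb D_B$ be the set of all populations with $\mathbb Ey^2\le B^2$. Fix a *tolerance* $\varepsilon_0=r^2$ with $r\in(0,1]$. A model $f:X\to\mathbb R$ is *valid* for $D$ if $L_D(f)\le\varepsilon_0$. Throughout, $k\ge2$ is an integer and $\theta\in(0,1)$.

## 4 Definitions of Secure Backdoor Mitigation

**Definition 1 (Mitigator).** A mitigator with $m$ samples is a randomized map $M$. It receives a model $f$ and a sample $S\sim D^m$, and outputs a function $g=M(f,S):X\to\mathbb R$.

The mitigator may read the entire table of $f$. Since the vendor can submit that table as its representation, our lower bounds cover white-box access. A local mitigator fits the definition when it is run at every point with the same sample and coins.

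**Definition 2 (Strong and weak mitigation).** Let $\mathbb D$ be a family of populations, and let $\alpha:\mathbb D\to[0,\infty)$.

- $M$ is *$s$-strong for $\mathbb D$ with loss $\alpha$* if every $D\in\mathbb D$ has a distribution $G_D$ with the following property. For every valid $f$, the law of $g$ is within $2^{-s}$ of $G_D$ in total variation, and $\Pr[L_D(g)>\alpha(D)]\le2^{-s}$.
- $M$ is *$\theta$-weak for $\mathbb D$ with loss $\alpha$* if the following hold for all $D\in\mathbb D$ and all valid $f,f'$.
  1. **Security.** For every $x$, the predictions $M(f,S)(x)$ and $M(f',S)(x)$ can be coupled so that they differ by more than $\theta$ with probability at most $\theta$.
  2. **Accuracy.** $\mathbb E[L_D(M(f,S))\mathbf 1_E]\le\alpha(D)$ for some event $E$ of probability at least $1-\theta$.

The mitigator has *regret $\rho\ge0$* if $\alpha(D)=L_D(H)+\rho$.

Strong mitigation is GSVV's total variation security. We allow $G_D$ to depend on $s$, as the ideal distribution in their Fourier construction does. It implies weak mitigation when $2^{1-s}\le\theta$. Their cutoff security, with cutoff and failure probability at most $\theta/2$, also implies weak security.

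**Definition 3 (Diffuse distributions).** Let $g$ be a random element of $[-1,1]^X$. Its *spread* is $\sigma=(\mathbb E\|g-\mathbb Eg\|^2)^{1/2}$. Its *blurred examples* are $Z_i=(x_i,g(x_i)+\xi_i)$, where the $x_i\sim\mu$ and $\xi_i\sim U[-\theta,\theta]$ are independent, and the same $g$ is used for all $i$. The law of $g$ is

- *$(k,\theta)$-diffuse* if the law of $(Z_1,\dots,Z_k)$ is within $\theta$ in total variation of the product of its marginals;
- *$(k,\theta)$-unpredictable* if that law is within $\theta$ of the product of the laws of $(Z_1,\dots,Z_{k-1})$ and $Z_k$.

## 5 Some Initial Observations

### 5.1 Secure Selection from a List

Let $I$ be a finite ordered set. Each $i\in I$ has a function $c_i\in[-1,1]^X$, an offset $w_i\in\mathbb R$, and a score $\Psi_i(p)=2\langle p,c_i\rangle-w_i$. Fix a margin $\eta\in(0,1]$. Call $i$ a *contender at $p$* if $\Psi_i(p)\ge\max_{i'\in I}\Psi_{i'}(p)-\eta$.

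> **Algorithm 1: Select$(f,S)$**
>
> **Assumptions:** $\mathbb D\subseteq\mathbb D_B$. Each $f$ determines a list $\mathcal L(f)\subseteq I$ of size at most $N$. If $f$ is valid for $D\in\mathbb D$, then $\mathcal L(f)$ contains every contender at $y_D$.
>
> 1. Clip the labels in $S$ to $[-A,A]$, where $A=12B^2/\eta$.
> 2. For $i\in\mathcal L(f)$, compute $\hat\Psi_i=\frac2m\sum_{(x,y)\in S}y\,c_i(x)-w_i$.
> 3. Output $c_i$ for the first $i\in\mathcal L(f)$ that maximizes $\hat\Psi_i$. If the list is empty, output $0$.

**Lemma 1 (Selection).** With $m=O(B^4\eta^{-4}(\ln N+s))$, Algorithm 1 meets the total variation requirement of $s$-strong mitigation. With probability at least $1-2^{-s}$, it selects a contender at $y_D$.

*Proof.* Let $G_D$ be the output law when the list is replaced by the set of contenders at $y_D$. Clipping biases each estimate by at most $2B^2/A=\eta/6$. By Hoeffding's inequality, with probability at least $1-2^{-s}$, we have $|\hat\Psi_i-\Psi_i(y_D)|\le\eta/3$ for all $i\in\mathcal L(f)$.

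The list contains a true maximizer, so on this event the selected index is a contender. The list also contains all contenders, so the ideal run on the same sample selects the same index. ∎

### 5.2 Large Families Support Diffuse Distributions

**Lemma 2 (Pinning).** Let $F\subseteq[-1,1]^X$ be $\delta$-separated. If $\ln|F|\ge16k^2/\theta^4$, then $F$ supports a $(k,\theta)$-diffuse distribution of spread at least $\delta/2$. If $\ln|F|\ge16k/\theta^4$, then $F$ supports a $(k,\theta)$-unpredictable distribution of spread at least $\delta/2$.

*Proof.* Let $q=k^2$ in the first case and $q=k$ in the second, and put $t_0=\lceil2q/\theta^3\rceil$. Draw $g$ uniformly from $F$, and let $a_t=I(g;Z_{t+1}\mid Z_{\le t})$. Comparing differential entropies gives $0\le a_t\le\ln(1+1/\theta)\le1/\theta$. The examples are i.i.d. given $g$, so the chain rule gives
$$I(Z_{t+i+1};Z_{t+1},\dots,Z_{t+i}\mid Z_{\le t})=a_t-a_{t+i}.$$
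The average of this quantity over $0\le t<t_0$ is at most $i/(\theta t_0)$.

Consider the posterior of $g$ given $Z_{\le t}$, and the KL divergence between the two laws compared in Definition 3. Its expectation is $\sum_{i<k}(a_t-a_{t+i})$ in the first case and $a_t-a_{t+k-1}$ in the second. For some $t<t_0$, this is at most $q/(\theta t_0)\le\theta^2/2$. By the inequalities of Markov and Pinsker, the posterior has the required independence property with probability at least $3/4$.

By Fano's inequality, the expected largest posterior mass is at most $(t_0/\theta+1)/\ln|F|\le1/4$. So this mass is at most $1/2$ with probability at least $1/2$. Fix a posterior with both properties. Two independent draws $g,g'$ from it differ with probability at least $1/2$. Hence $2\sigma^2=\mathbb E\|g-g'\|^2\ge\delta^2/2$. ∎

**Claim 1.** If $g$ is $(k,\theta)$-diffuse or $(k,\theta)$-unpredictable, and $\Delta=g-\mathbb Eg$, then $\mathrm{Var}(\|\Delta\|^2)\le81\theta$.

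*Proof.* Let $W_i=(\Delta(x_i)+\xi_i)^2\in[0,9]$. Given $g$, these are i.i.d. with mean $\|\Delta\|^2+\theta^2/3$. So $\mathrm{Var}(\|\Delta\|^2)=\mathrm{Cov}(W_1,W_k)$, and this pair is within $\theta$ of being independent. ∎

### 5.3 What Weak Security Preserves

Let $\ell(a,y)=\min\{(a-y)^2,\theta^{-1/2}\}$. Put $\mathcal R(D,f)=\mathbb E\,\ell(M(f,S)(x),y)$, where the *test example* $(x,y)\sim D$ is independent of $S$. An event of probability $O(\theta)$ affects any expectation of $\ell$ by $O(\sqrt\theta)$.

**Claim 2.** Let $M$ be $\theta$-weak for $\mathbb D$ with loss $\alpha$. Let $f$ be valid for $D\in\mathbb D$.

1. $\mathcal R(D,f)\le\alpha(D)+\sqrt\theta$.
2. If $f^x$ is valid, then replacing $f$ by $f^x$ changes the expected value of $\ell$, given the test point $x$, by at most $3\sqrt\theta$.
3. For every real random variable $y$ and every $a\in\mathbb R$, we have $\mathbb E\ell(a,y)\ge\mathrm{Var}(y)-4\,\mathbb E[y^2\mathbf 1(|y|>K)]$, where $K=\theta^{-1/4}/2$.

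*Proof.* Items 1 and 2 hold because $\ell$ is bounded by $\theta^{-1/2}$ and is $2\theta^{-1/4}$-Lipschitz in $a$. For item 3, let $a'$ be $a$ clipped to $[-K,K]$. If $|y|\le K$, then $\ell(a,y)\ge(a'-y)^2$. Otherwise $(a'-y)^2\le4y^2$. ∎

In the lower bounds, $O(\cdot)$ and $o(1)$ refer to $\theta\to0$ with the parameters $r,\delta,\gamma,T$ fixed. They are uniform in $X,\mu,H,k$ and $M$.

## 6 Lossless Mitigation

In this section $\mathbb D=\{D:L_D(H)\le\varepsilon_0\}$. The *list size* $N(R,\delta)$ is the largest size of a $\delta$-separated subset of $H$ contained in a ball of radius $R$.

### 6.1 Regression

**Theorem 1.** Let $0<\delta\le r$. There are $c,\theta>0$, depending only on $r$ and $\delta$, such that the following hold for every $X,\mu,H$.

1. For every $s$, there is an $s$-strong mitigator for $\mathbb D$ with loss $(r+2\delta)^2$ that uses $O(\delta^{-8}(\ln N(2r+2\delta,\delta)+s))$ samples.
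2. Every $\theta$-weak mitigator for $\mathbb D$ with loss $r^2+r\delta/2$ uses at least $c\min\{\ln N(2r-\delta,\delta),\,1/\mu_{\max}\}-2$ samples.

For uniform $\mu$, the term $1/\mu_{\max}$ can be dropped, because $\ln N\le|X|\ln(3/\delta)$.

#### Proof of Theorem 1

*Upper bound.* Let $I$ be a maximal $\delta$-separated subset of $H$. Give $h\in I$ the score $2\langle p,h\rangle-\|h\|^2$, and take $\eta=\delta^2$ and $B=2$.

By the triangle inequality, some member of $I$ has loss at most $(r+\delta)^2$. By (1), every contender has loss at most $(r+2\delta)^2$. It therefore lies within $2r+2\delta$ of every valid $f$. Let $\mathcal L(f)$ consist of the members of $I$ within that distance of $f$, and apply Lemma 1.

*Lower bound.* Suppose that $M$ uses fewer than $k$ samples, that $k\mu_{\max}\le\theta$, and that $\ln N(2r-\delta,\delta)\ge16k/\theta^4$. It suffices to reach a contradiction for small $\theta$.

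Lemma 2 gives an unpredictable random $h\in H$ with spread $\sigma\in[\delta/2,2r-\delta]$. In particular, $(r-\sigma)^2\le r^2-3r\delta/4$. Put
$$\bar h=\mathbb Eh,\qquad \Delta=h-\bar h,\qquad \lambda=\frac{r-\delta/40}{\sigma},\qquad \nu=\frac{2r\delta}3 .$$
Draw $h$ and a uniformly random $\omega\in\{\pm1\}^X$, and fix them. Let $D$ have labels
$$y=\bar h(x)+\lambda(\Delta(x)+\xi)+\sqrt\nu\,\omega(x),$$
where $\xi\sim U[-\theta,\theta]$ is fresh for each example. Let $f=\bar h+\sqrt\nu\,\omega$. Let $f^x$ agree with $f$, except that $f^x(x)=\bar h(x)$.

By Claim 1, $\|\Delta\|^2$ has mean $\sigma^2$ and variance $O(\theta)$. Also, $\langle\Delta,\omega\rangle$ has mean $0$ and variance $O(\theta)$. We have
$$\lambda^2\sigma^2=(r-\delta/40)^2,\qquad (\lambda-1)^2\sigma^2+\nu\le r^2-r\delta/120 .$$
By Chebyshev's inequality, with probability $1-O(\theta)$, the models $f$ and all $f^x$ are valid and $L_D(h)\le r^2$. By Claim 2(1,2),
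$$\mathbb E\,\ell(M(f^x,S)(x),y)\le r^2+r\delta/2+o(1).$$

Now bound the left side from below. The sample and the test example are functions of $\omega$ and of at most $k$ blurred examples. At a cost of $\theta$ in total variation, we may generate the test label from an independent copy of $h$. With probability $1-O(\theta)$, the test point $x$ does not occur in $S$. In that case $(f^x,S)$ is independent of $y$ given $x$.

The variance of $y$ given $x$ averages to at least $\lambda^2\sigma^2+\nu$, and $y$ is bounded. By Claim 2(3), the left side is at least
$$\lambda^2\sigma^2+\nu-o(1)\ge r^2+0.6\,r\delta-o(1).$$
This is the desired contradiction. ∎

**Corollary 1.** Suppose that $th\in H$ for all $h\in H$ and $t\in[0,1]$. For $\delta\in(0,1]$, let $P$ be the largest size of a $\delta$-separated subset of $H$. For small enough $\theta$, every $\theta$-weak mitigator with loss $(1+\delta/2)\varepsilon_0$ uses at least $c\min\{\ln P,1/\mu_{\max}\}-2$ samples, where $c=c(r,\delta)>0$.

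*Proof.* Scaling the subset by $r$ shows that $N(2r-r\delta,r\delta)\ge P$. ∎

For comparison, run the upper bound with all of $I$ as the list. This ignores $f$, and it reaches loss $(\sqrt{L_D(H)}+2\delta)^2$ with $O_\delta(\ln P+s)$ samples.

### 6.2 Classification

In this subsection, labels, hypotheses, models and outputs take values in $\{\pm1\}$. The loss is the 0-1 loss, and $N$ refers to the distance $d(g,g')=\Pr_\mu[g\ne g']$.

**Theorem 2.** Let $0<\delta\le\varepsilon_0<1/2$. There are $c,\theta>0$, depending only on $\varepsilon_0$ and $\delta$, such that the following hold.

1. For every $s$, there is an $s$-strong mitigator for $\mathbb D$ with loss $\varepsilon_0+2\delta$ that uses $O(\delta^{-4}(\ln N(2\varepsilon_0+2\delta,\delta)+s))$ samples.
2. Every $\theta$-weak mitigator for $\mathbb D$ with loss $\varepsilon_0+(1-2\varepsilon_0)\delta/8$ uses at least $c\min\{\ln N(2\varepsilon_0-\delta,\delta),\,1/\mu_{\max}\}-2$ samples.

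*Proof.* For item 1, use the same scores on a maximal $\delta$-separated set, with $\eta=\delta$ and $B=1$. Contenders have 0-1 loss at most $\varepsilon_0+2\delta$, so they lie within $2\varepsilon_0+2\delta$ of every valid model.

For item 2, suppose as before that $M$ uses fewer than $k$ samples, that $k\mu_{\max}\le\theta$, and that Lemma 2 applies to the list. It gives an unpredictable $h$ for which two independent draws have expected distance at least $\delta/2$.

Let $f_0$ be the pointwise majority of $h$. Put $q(x)=\Pr[h(x)\ne f_0(x)]\le1/2$ and $e=\mathbb E_\mu q$. The triangle inequality gives $e\ge\delta/4$. Since $f_0$ minimizes the expected distance to $h$, we have $e\le2\varepsilon_0-\delta$. As in Claim 1, $\mathrm{Var}\,d(h,f_0)\le\theta$.

Put $\kappa=(1-2\varepsilon_0)\delta/16$, and choose $\lambda,\nu$ as follows.

- If $e\le\varepsilon_0-\kappa$, take $\lambda=1$ and $\nu=\varepsilon_0-\kappa$.
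- Otherwise, take $\lambda=(\varepsilon_0-\kappa)/e$ and $\nu=\delta/4$.

In both cases, $\lambda e\le\varepsilon_0-\kappa$ and $(1-\lambda)e+\nu\le\varepsilon_0-\kappa$.

Fix $h$ and independent signs $\omega(x)$, each negative with probability $\nu$. Label $x$ by $h(x)\omega(x)$ with probability $\lambda$, and by $f_0(x)\omega(x)$ otherwise. Let $f=f_0\omega$, and let $f^x$ agree with $f$ except that $f^x(x)=f_0(x)$. With probability $1-O(\theta)$, all these models and $h$ have loss at most $\varepsilon_0$.

As in Theorem 1, we may replace $f$ by $f^x$ and make the test label independent of the mitigator's input given $x$. This changes the expected error by $o(1)$. The test label then differs from $f_0(x)$ with probability $\nu+(1-2\nu)\lambda q(x)\le1/2$. So the expected error is at least $\nu+\lambda e-2\nu\lambda e-o(1)$.

One of $\nu$ and $\lambda e$ equals $\varepsilon_0-\kappa$, and the other is at least $\delta/4$. The error is therefore at least $\varepsilon_0+3\kappa-o(1)$. This contradicts the assumed loss of $\varepsilon_0+2\kappa$. ∎

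## 7 Mitigation Without Assumptions on the Labels

We return to the square loss and require security on all of $\mathbb D_B$. The defender need not assume the moment bound, since a valid model with $\|f\|\le B-r$ already implies it.

**Definition 4 (Martingale complexity).** A *$(k,\theta)$-diffuse martingale* of length $j$ is a martingale $g_0,\dots,g_j$ in $[-1,1]^X$ such that $g_0$ is deterministic, $g_j\in H$, and the law of each $g_{t+1}$ given the past is $(k,\theta)$-diffuse. Let $\sigma_t$ be the spread of that conditional law. The *value at rate $r$* is
$$\mathrm{val}_r=\mathbb E\sum_{t<j}\left(2r\sigma_t-\sigma_t^2\right).$$
Let $V_{T,k,\theta}(H,r)$ be the supremum of $\mathrm{val}_r$ over these martingales of length at most $T$.

Each $h\in H$ is a martingale of length $0$ and value $0$. By orthogonality of the increments, $\mathbb E\sum_t\sigma_t^2\le1$, and so $\mathbb E\sum_t\sigma_t\le\sqrt T$.

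### 7.1 A Mitigator for Every Class

**Theorem 3.** Let $r,\gamma\in(0,1]$ and $B\ge1$. There are $T,C_1\le(2B/\gamma r)^{O(B^2/r^2)}$ such that the following holds for all $X,\mu,H,k,\theta,s$. There is an $s$-strong mitigator for $\mathbb D_B$ that uses at most $C_1(k^2/\theta^4+s)$ samples and has regret
$$(1+\gamma)\,V_{T,k,\theta}(H,r)+2\gamma .$$

#### Candidates

Set
$$C=\frac{13B}{\gamma r},\qquad J=\left\lfloor\frac{4B^2}{r^2}\right\rfloor,\qquad \eta=\frac{\gamma}{4C(3C^2)^J},\qquad T=\left\lceil\frac{100}{\eta^2}\right\rceil .$$
Let $\Omega=\{p\in\mathbb R^X:\|p\|\le B\}$ and $\Omega_f=\{p\in\Omega:\|p-f\|\le r\}$.

A *candidate* is a triple $a=(c_a,v_a,j_a)$ such that some diffuse martingale of length $j_a\le T$ starts at $c_a$ and has value $v_a$ at rate $(1+\gamma)r$. Define
$$\psi_a(p)=2\langle p,c_a\rangle-\|c_a\|^2+v_a-\eta j_a,\qquad \Phi=\sup_a\psi_a,\qquad \mathrm{gap}_a=\Phi-\psi_a .$$
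Each $\mathrm{gap}_a$ is convex and nonnegative. Separation of candidates refers to the pseudometric $d(a,a')=\sup_\Omega|\psi_a-\psi_{a'}|$. Put $N_0=T\exp(16k^2/\theta^4)$.

**Lemma 3 (Few near-optimal candidates).** Let $f\in\mathbb R^X$ and $\zeta\in[\eta,1]$. Let $F$ be a $C\zeta$-separated set of candidates. Suppose each $a\in F$ has a point $p_a\in\Omega_f$ with $\mathrm{gap}_a(p_a)\le\zeta$. Then $|F|\le N_0$.

*Proof.* First, no member of $F$ has length $T$. On $\Omega$, such a candidate has $\psi_a\le2B+4\sqrt T-\eta T<-2B-2$, whereas candidates of length $0$ give $\Phi\ge-2B-1$.

Second, the starting points are separated. Take distinct $a,a'\in F$. The function $\psi_a-\psi_{a'}$ is at least $-\zeta$ at $p_a$ and at most $\zeta$ at $p_{a'}$. Its oscillation on $\Omega$ is at most $4B\|c_a-c_{a'}\|$. Hence $C\zeta<\zeta+4B\|c_a-c_{a'}\|$, which gives $\|c_a-c_{a'}\|>3\zeta/(\gamma r)$.

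Suppose that $|F|>N_0$. Then more than $\exp(16k^2/\theta^4)$ members have the same length. By Lemma 2, there is a random $a$ among them such that $c_a$ is diffuse, with spread $\sigma\ge3\zeta/(2\gamma r)$.

Start at $\bar c=\mathbb Ec_a$, step to $c_a$, and then follow a martingale for $a$. This defines a candidate $\bar a$. Since $\mathbb E\|c_a\|^2=\|\bar c\|^2+\sigma^2$, we have
$$\psi_{\bar a}(p)=\mathbb E\psi_a(p)+2(1+\gamma)r\sigma-\eta\qquad\text{for all }p\in\mathbb R^X .$$
Applying this identity at $p=f$,
$$\zeta\ \ge\ \mathbb E\big[\psi_{\bar a}(p_a)-\psi_a(p_a)\big]=2(1+\gamma)r\sigma-\eta+2\,\mathbb E\langle p_a-f,\bar c-c_a\rangle\ \ge\ 2\gamma r\sigma-\eta\ \ge\ 2\zeta .$$
This is a contradiction. ∎

#### Rounding at Many Scales

Lemma 3 does not yet supply a list. A net of mesh $C\zeta$ may contain only candidates with gap about $C\zeta$, and the lemma counts those only at the coarser mesh $C^2\zeta$. We therefore use several nets.

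Put $\zeta_j=(3C^2)^j\eta$ and $b_j=4C\zeta_j$, so that $b_J=\gamma$. For $0\le j\le J+1$, define
$$\mathcal A_j=\{a:\ \mathrm{gap}_a(p)\le\zeta_j\text{ for some }p\text{ with }\|p\|^2\le B^2-jr^2/4\}.$$
Note that $\mathcal A_{J+1}$ is empty. Let $\mathcal N_j$ be a maximal $C\zeta_j$-separated subset of $\mathcal A_j$. It is finite, because the functions $\psi_a$ form a bounded set in a finite-dimensional space.

Let $I=\{(a,j):0\le j\le J,\ a\in\mathcal N_j\}$. Give $(a,j)$ the function $c_a$ and the score $\psi_a+b_j$, and use the margin $\eta$. Let $\mathcal L(f)$ be the set of indices that are contenders at some point of $\Omega_f$.

**Lemma 4 (Short lists).** If $(a,j)$ is a contender at $p\in\Omega$, then $\mathrm{gap}_a(p)\le b_j\le\gamma$ and $a\notin\mathcal A_{j+1}$. Moreover, $|\mathcal L(f)|\le(J+1)N_0^2$ for every $f$.

*Proof.* Some candidate has gap at most $\eta$ at $p$, and it belongs to $\mathcal A_0$. A nearest point of $\mathcal N_0$ has score at least $\Phi(p)-(C+1)\eta+b_0\ge\Phi(p)+\eta$. Hence a contender satisfies $\psi_a(p)+b_j\ge\Phi(p)$. This is the first assertion.

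If $a\in\mathcal A_{j+1}$, then $j<J$, and a nearest point of $\mathcal N_{j+1}$ has score at least
$$\psi_a(p)-C\zeta_{j+1}+b_{j+1}=\psi_a(p)+9C^3\zeta_j>\psi_a(p)+b_j+\eta .$$
So $(a,j)$ would not be a contender. This is the second assertion.

Fix $f$ and $j$, and let $F=\{a:(a,j)\in\mathcal L(f)\}$. Suppose that $|F|>N_0^2$. By the first assertion and Lemma 3 with $\zeta=b_j$, a maximal $Cb_j$-separated subset of $F$ has at most $N_0$ members. So there is an $a\in F$ for which $F'=\{a'\in F:d(a,a')\le Cb_j\}$ has more than $N_0$ members.

For each $a'\in F'$, let $p_{a'}$ witness that $a'\in\mathcal A_j$. The set $F'$ is $C\zeta_j$-separated. By Lemma 3 with center $p_a$ and $\zeta=\zeta_j$, some $a'\in F'$ has $\|p_{a'}-p_a\|>r$.

Let $z=(p_a+p_{a'})/2$. The parallelogram law gives $\|z\|^2\le B^2-(j+1)r^2/4$. Convexity gives
$$\mathrm{gap}_a(z)\le\tfrac12\zeta_j+\tfrac12(\zeta_j+Cb_j)=(1+2C^2)\zeta_j\le\zeta_{j+1}.$$
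Thus $a\in\mathcal A_{j+1}$, contradicting the second assertion. Summing over $j$ completes the proof. ∎

#### Proof of Theorem 3

Let $f$ be valid for $D\in\mathbb D_B$. By (1), $y_D\in\Omega_f$, so $\mathcal L(f)$ contains every contender at $y_D$. Run Algorithm 1. Lemmas 1 and 4 give security and the sample bound.

With probability at least $1-2^{-s}$, the output is $c_a$ for a candidate with $\mathrm{gap}_a(y_D)\le\gamma$. Comparing with the candidates of length $0$ and using (1) gives
$$L_D(c_a)\le L_D(H)+v_a+\gamma .$$
Write $V=V_{T,k,\theta}(H,r)$. A martingale for $a$ satisfies $2r\,\mathbb E\sum_t\sigma_t\le V+1$. Hence $v_a\le V+\gamma(V+1)$, which gives the stated regret. ∎

### 7.2 A Matching Lower Bound

**Theorem 4.** Let $r,\gamma\in(0,1]$ and $T\ge1$, and put $B=1+400\,rT^3/\gamma^2$. There is a $\theta>0$, depending only on $r,\gamma,T$, such that the following holds for all $X,\mu,H,k$ with $k^2\mu_{\max}\le\theta$. If a $\theta$-weak mitigator for $\mathbb D_B$ uses fewer than $k$ samples and has regret $\rho$, then
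$$\rho\ge V_{T,k,\theta}(H,r)-\gamma r .$$

#### Proof of Theorem 4

Fix a diffuse martingale, padded with constant steps to length $T$. Put $\Delta_t=g_{t+1}-g_t$, $\kappa=\gamma/(8T)$ and $\beta=3Tr/\kappa^2$. Define
$$\lambda_t=\begin{cases}(1-2\kappa)r/\sigma_t&\text{if }\sigma_t\ge\kappa,\\0&\text{otherwise,}\end{cases}\qquad p_t=\sum_{i<t}\lambda_i\Delta_i .$$
Since $\sigma_t\le1$, we have $2\lambda_t\sigma_t^2\ge2r\sigma_t-4\kappa r$. Therefore
$$W:=\mathbb E\sum_t(2\lambda_t\sigma_t^2-\sigma_t^2)\ \ge\ \mathrm{val}_r-\gamma r/2. \tag{2}$$

*A family of label distributions.* Simply adding $p_t$ to the labels would change their second moment, which the mitigator can estimate. Instead, let $\varphi(z)=e^{-|z|/\beta}/(2\beta)$. For $|v|\le\kappa\beta$, let $P_v$ have density
$$\varphi(z)\left(1+v\,\mathrm{sign}(z)/\beta\right).$$
Then $P_v$ is affine in $v$, has mean $v$, and has second moment $2\beta^2$.

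The distribution function of $P_v$ is that of $P_0$ minus $v\varphi$. Let $Q(v,u)$ be its $u$-quantile. Implicit differentiation gives $\partial_vQ=1/(1+v\,\mathrm{sign}(Q)/\beta)$ when $Q\neq0$. So $Q$ is $1/(1-\kappa)$-Lipschitz in $v$. Every value of $v$ used below has magnitude at most $3Tr/\kappa=\kappa\beta$.

Given the martingale, define a random function $Y_t$ by drawing $Y_t(x)-g_0(x)\sim P_{p_t(x)}$ independently for each $x$. Identify a function $Y$ with the population of pairs $(x,Y(x))$. The model $Y$ is valid for this population, since its loss is zero.

The quantity $\|Y_t-g_0\|^2$ has mean $2\beta^2$ and variance $O(\theta)$. So $Y_t\in\mathbb D_B$ with probability $1-O(\theta)$. Put $R_t=\mathbb E\,\mathcal R(Y_t,Y_t)$.

*First, $R_0\ge2\beta^2-o(1)$.* For a test point $x$, let $f^x$ agree with $Y_0$, except that $f^x(x)=g_0(x)$. Its expected loss is at most $2\beta^2\mu_{\max}$, so it is valid with probability $1-O(\theta)$. By Claim 2(2), we may give the mitigator $f^x$ instead of $Y_0$.

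Unless $x$ occurs in the sample, which has probability $O(\theta)$, the prediction is now independent of $Y_0(x)$. That label has variance $2\beta^2$ and exponential tails. Claim 2(3) gives the bound.

*Second, $R_{t+1}=R_t+o(1)$.* Condition on the first $t$ steps. If $\lambda_t=0$, then $Y_t$ and $Y_{t+1}$ have the same law, so assume $\lambda_t>0$.

For each $x$, independently draw $U(x)\sim U(0,1)$, $\xi(x)\sim U[-\theta,\theta]$, and a copy $\Delta'(x)$ of $\Delta_t(x)$. Define, pointwise,
$$\begin{aligned}
f&=g_0+Q(p_t,\,U),\\
Y&=g_0+Q(p_t+\lambda_t(\Delta_t+\xi),\,U),\\
Y'&=g_0+Q(p_t+\lambda_t(\Delta'+\xi),\,U).
\end{aligned}$$
The family $P_v$ is affine, and $\xi(x)$ and $\Delta'(x)$ are centered and independent across $x$. Hence $Y$ has the law of $Y_{t+1}$, and $Y'$ has the law of $Y_t$.

Both $\|\Delta_t\|^2$ and $\|\Delta'\|^2$ have mean $\sigma_t^2\ge\kappa^2$ and variance $O(\theta)$. This follows from Claim 1 for the first and from independence for the second. So with probability $1-O(\theta)$, both $\|\Delta_t+\xi\|$ and $\|\Delta'+\xi\|$ are at most $(1+\kappa)\sigma_t$. In that case,
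$$\max\{\|Y-f\|,\|Y'-f\|\}\le\frac{(1-2\kappa)(1+\kappa)}{1-\kappa}\,r\le r,$$
and $f$ is valid for both populations. By Claim 2(2), it remains to compare $\mathbb E\mathcal R(Y,f)$ with $\mathbb E\mathcal R(Y',f)$.

Each of these is the expectation of the same bounded function of $U$, the mitigator's coins, and at most $k$ pairs, one of which gives the test example. The pairs are $(x_i,\Delta_t(x_i)+\xi(x_i))$ in the first case and $(x_i,\Delta'(x_i)+\xi(x_i))$ in the second. They are independent of $U$.

The $x_i$ are distinct except with probability $\theta$. When they are distinct, the two collections of pairs are generated as in the two laws compared in Definition 3, shifted by the known function $g_t$. Their total variation distance is therefore at most $3\theta$, and the two expectations differ by $O(\sqrt\theta)$.

*Third, $R_T\le2\beta^2-W+\rho+o(1)$.* By orthogonality of the increments,
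$$\mathbb E\|Y_T-g_T\|^2=2\beta^2-2\,\mathbb E\langle p_T,g_T-g_0\rangle+\mathbb E\|g_T-g_0\|^2=2\beta^2-W .$$
Since $g_T\in H$, Claim 2(1) gives the bound.

Together, the three steps give $\rho\ge W-o(1)$. Choose $\theta$ so that the error is at most $\gamma r/2$, apply (2), and take the supremum over martingales. ∎

### 7.3 The Exact Price

Consider a sequence $(X_n,\mu_n,H_n)$. A *budget* is a nonempty set $\mathcal K$ of integer sequences $k(n)\ge2$, closed under $k\mapsto ck^2$ for every positive integer $c$. We require that $k(n)^2\mu_{n,\max}\to0$ for each $k\in\mathcal K$. On the uniform hypercube, examples are $O(1)$, $\mathrm{polylog}(n)$, $n^{o(1)}$ and $\mathrm{poly}(n)$.

The *strong price* is the infimum of the numbers $\rho$ with the following property. For every $B$, there is a $k\in\mathcal K$ such that, for all large $n$ and all $s$, some $s$-strong mitigator for $\mathbb D_B$ has regret $\rho$ and uses at most $s\,k(n)$ samples.

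The *weak price* is defined in the same way, with a weaker requirement. For every $B$ and $\theta$, there is a $k\in\mathcal K$ such that, for all large $n$, some $\theta$-weak mitigator has regret $\rho$ and uses fewer than $k(n)$ samples.

**Corollary 2.** For every sequence of classes, every budget and every tolerance, both prices equal
$$\mathcal V(r)=\sup_T\ \inf_{\theta}\ \inf_{k\in\mathcal K}\ \limsup_{n\to\infty}V_{T,k(n),\theta}(H_n,r)\in[0,\infty].$$

*Proof.* The weak price is at most the strong price, by taking a constant $s$ with $2^{1-s}\le\theta$.

Suppose that $\mathcal V$ is finite. Given $B$ and $\gamma$, take $T$ from Theorem 3. Choose $\theta$ and $k$ so that $V_{T,k(n),\theta}\le\mathcal V+\gamma$ for large $n$. The resulting mitigator stays within the budget and has regret $(1+\gamma)(\mathcal V+\gamma)+2\gamma$. So the strong price is at most $\mathcal V$.

Finally, let $\rho$ exceed the weak price. Given $T$ and $\gamma$, take $B$ and $\theta$ from Theorem 4. For some $k\in\mathcal K$, that theorem gives $V_{T,k(n),\theta}\le\rho+\gamma$ for large $n$. So $\mathcal V\le\rho$. ∎

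Define $\Lambda$ in the same way as $\mathcal V$, with the value of a martingale replaced by $\mathbb E\sum_t\sigma_t$.

**Corollary 3 (Convex classes).** If every $H_n$ is convex, the price is exactly $2\Lambda\sqrt{\varepsilon_0}$. If $\Lambda=0$, then for every $\delta>0$ the logarithm of the $\delta$-packing number of $H_n$ is within the budget.

*Proof.* Dropping the terms $\sigma_t^2$ gives $\mathcal V\le2r\Lambda$.

Conversely, average $j$ independent copies of a diffuse martingale, and run the copies one after another. The result ends in $H_n$, by convexity. It has the same value of $\mathbb E\sum_t\sigma_t$, and it has $\mathbb E\sum_t\sigma_t^2\le1/j$.

Its steps remain diffuse. Indeed, $U[-j\theta,j\theta]$ is the sum of $U[-\theta,\theta]$ and an independent discrete variable. So each new blurred example can be generated from an old one. Letting $j\to\infty$ gives $\mathcal V\ge2r\Lambda$.

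The last assertion follows from Lemma 2, applied with martingales of length one. ∎

Thus a convex class has price $o(\sqrt{\varepsilon_0})$ only if the budget already suffices to learn it from scratch. The next two examples use the uniform hypercube and the budget $n^{o(1)}$.

**Example 3 (Finite price).** Let $H_n=\{h:\sum_S|\hat h(S)|\le1\}$. A uniformly random $\pm\chi_S$ has spread $1$. Its values at $k$ random points are independent unless the points are linearly dependent over $\mathbb F_2$, which has probability at most $2^{k-n}$. So $\Lambda\ge1$.

For the converse, list the at most $(B+1)^2/\gamma^2$ sets with $|\hat f(S)|\ge\gamma$. Estimate their coefficients in $y_D$ to within $\gamma^2/(B+1)$ from clipped labels, and keep the estimates of magnitude above $r+2\gamma$. Every kept set has $|\hat y_D(S)|\ge r+\gamma$, and all such sets are listed for every valid $f$. So the mitigator is strong, as in Lemma 1.

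Each discarded coefficient has magnitude at most $r+3\gamma$, so the regret is at most $2(r+3\gamma)+\gamma^2$. Hence $\Lambda=1$, and the price is $2\sqrt{\varepsilon_0}$.

**Example 4 (Infinite price).** Let $H_n$ contain the halfspaces $\mathrm{sign}\langle w,x\rangle$. Draw a standard Gaussian $w$, and reveal it in $T$ nearly equal blocks. Let $g_t$ be the conditional mean of the halfspace given $t$ blocks.

The projections of one block on $k$ random inputs are Gaussian, with a correlation matrix $G$ satisfying $\mathbb E\|G-\mathrm{Id}\|_F^2=O(k^2T/n)$. The total variation distance between $N(0,G)$ and $N(0,\mathrm{Id})$ is $O(\|G-\mathrm{Id}\|_F)$ (Devroye et al., 2018). So the steps are diffuse for large $n$.

For $t<T/2$, the value $g_t(x)$ is a Gaussian distribution function of the normalized partial sum, rescaled to $[-1,1]$, with slope bounded below on bounded sets. Hence $\mathbb E\sigma_t\ge\mathbb E|g_{t+1}(x)-g_t(x)|=\Omega(T^{-1/2})$. The value is $\Omega(r\sqrt T)-1$, so the price is infinite at every tolerance.

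## 8 Future Directions

One direction is computational. Algorithm 1 is efficient whenever its list is short and can be computed efficiently, but our general constructions give no method for computing it. Is there a version of Corollary 2 for polynomial-time mitigators, with pseudorandom steps in place of diffuse ones?

A second direction is quantitative. We do not know whether the exponential constant in Theorem 3 is necessary, or whether the gap between $k$ and $k^2$ can be closed. The exact price at one fixed label scale, which includes lossy mitigation for classification, also remains open.
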